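# On the Frequency of Controlling Bisections in Simplicial Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplicial partitioning schemes often mix free bisections, chosen by a heuristic, with controlling bisections, which are meant to drive the diameter to zero. We ask when this succeeds if the free bisections may use any edge, and only their frequency is limited. Suppose that each bisection splits all subsimplices containing the chosen edge, in a ratio bounded away from zero and one, and that the $k$th free bisection is followed by $g_k$ controlling ones. For every simplex of dimension at least three, we show that the threshold for guaranteeing exhaustivity lies at $g_k$ of order $k/\log k$, with constants independent of the dimension. For the customary longest edge rule the threshold has order $k$, so this rule is not optimal. For triangles, $g_k=1$ is enough for a suitable scheme, but not for the longest edge rule.

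**Mathematics Subject Classification:** 65K99; 90C26; 05C57

**Keywords:** Simplices; Partitioning; Exhaustivity; Longest Edge Bisection; Games on Graphs

## 1 Introduction

Many algorithms in global optimisation repeatedly cut a simplex into smaller simplices, and their convergence proofs require the pieces to shrink.

Let $\Delta=[\mathbf v_1,\dots,\mathbf v_p]\subseteq\mathbb R^d$ be a simplex with $p\ge3$ vertices, where square brackets denote the convex hull. The *diameter* $\delta(\mathcal P)$ of a simplicial partition $\mathcal P$ of $\Delta$ is the greatest Euclidean length of any of its edges. A nested sequence of partitions is *exhaustive* if its diameters tend to zero. We write $\log$ for the logarithm to base two.

Fix $\lambda\in(0,\frac12]$. To *bisect* an edge $[\mathbf u,\mathbf v]$, we pick $\alpha\in[\lambda,1-\lambda]$ and put $\mathbf w=\alpha\mathbf u+(1-\alpha)\mathbf v$. Every subsimplex having this edge is then replaced by two *children*, obtained by substituting $\mathbf w$ for $\mathbf u$ and for $\mathbf v$ respectively. This is Algorithm 2 of Dickinson [3], and it keeps the partition face-to-face. Faces which do not contain the bisected edge are unchanged, and every new edge has $\mathbf w$ as an endpoint.

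### 1.1 Free and controlling bisections

In applications such as copositivity testing [2], one would like a heuristic to select the edges, with an occasional controlling bisection as a safeguard. We study the following form of this idea.

> **Algorithm 1** Partitioning with a schedule.
>
> **Input:** A simplex $\Delta$ and nonnegative integers $g_1,g_2,\dots$, called the *schedule*.
>
> Starting from $\{\Delta\}$, perform *round* $k$ for $k=1,2,\dots$:
>
> 1. Make one *free* bisection, of any edge of the current partition.
> 2. Make $g_k$ *controlling* bisections.

A *controlling scheme* selects the controlling bisections, knowing the schedule and all previous steps. It *guarantees exhaustivity* if the sequence of partitions is exhaustive for every choice of the free bisections. We shall think of these choices as being made by an *opponent*. A *longest edge rule* is any scheme which always bisects a longest edge of the partition, however it breaks ties and picks $\alpha$.

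Algorithm 4 of [3] makes every $q$th step a controlling one. For $q\ge2$, this corresponds to $g_k=1$ when $q-1$ divides $k$, and $g_k=0$ otherwise.

### 1.2 How much control is needed?

Without free bisections, longest edge bisection is exhaustive, by results of Kearfott [6] and Horst [5]. It has recently been shown that the shapes of the subsimplices can nevertheless degenerate [1, 7, 8].

The guarantees that we know of for mixed schemes restrict the geometry of the free steps. Tuy [10] imposes conditions along each nested sequence of subsimplices. Dickinson [3, Theorem 3.3] requires a freely bisected edge to have length at least a fixed fraction of the diameter. Without such a restriction, two free bisections per controlling bisection defeat every controlling scheme [3, Example 2.1].

That example relies on the free steps outnumbering the controlling ones. It is therefore natural to ask whether we can leave the free steps unrestricted and simply control more often. We are not aware of earlier work on this question. For $p\ge4$ we obtain the following answer, in which each inequality is assumed for all sufficiently large $k$.

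| | No guarantee if | Exhaustivity guaranteed if |
|---|---|---|
| Best controlling scheme | $g_k\le k/(50\log k)$ | $g_k\ge 300\,k/\log k$ |
| Longest edge rule | $g_k\le k/100$ | $g_k\ge k$ |

In particular, no fixed number of controlling bisections per free bisection is enough. At the two thresholds, the number of free bisections among the first $N$ steps has order $\sqrt{N\log N}$ and $\sqrt N$ respectively.

The first row of the table is proved in Sections 2 and 3, and the second in Section 4. In Section 5 we treat triangles, which behave differently.

## 2 Counter Examples

The counter example in [3, Example 2.1] keeps subdividing an edge opposite a fixed vertex. We shall instead subdivide two opposite edges of a tetrahedron in turn.

**Theorem 2.1.** *Let $p\ge4$, and let $g_k\le k/(50\log k)$ for all large $k$. Then no controlling scheme guarantees exhaustivity, even if all free bisections are at midpoints.*

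Fix a three-dimensional face $\Delta'$ of $\Delta$. In this section a *tetrahedron* is a three-dimensional face of the current partition which lies in $\Delta'$. The tetrahedra partition $\Delta'$ face-to-face, so a triangle belongs to at most two of them.

For two edges $e,f$, let $e*f$ be the convex hull of their union. A *fan* of size $D$ consists of $D$ distinct tetrahedra $e*f_1,\dots,e*f_D$ with a common edge $e$. Its *gap* is $\min_j\operatorname{dist}(e,f_j)$. The gap is positive, and it is a lower bound on the diameter of the partition.

Theorem 2.1 follows by applying the first of the next two lemmas once, and the second repeatedly.

**Lemma 2.2.** *For any $n$, the opponent can obtain a fan of size at least $n$ at the end of round $n$.*

*Proof.* Start with an edge $e$ of $\Delta'$, and whenever $e$ is bisected, replace it by one of its two pieces. No bisection decreases the number of tetrahedra containing $e$. In each free step the opponent picks a tetrahedron $e*f$ and bisects $f$, which increases this number. $\square$

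**Lemma 2.3.** *Let the schedule be as in Theorem 2.1, and let $n$ be large. Suppose that at the end of round $n$ there is a fan of size $D\ge n/4$ and gap $\gamma$. Then the opponent can obtain a fan of size at least $n/2$ and gap at least $\gamma$ at the end of round $2n$.*

*Proof.* Let the fan be $e*f_1,\dots,e*f_D$. We maintain two lists of edges of the current partition. The *rows* are pieces of $e$, and initially $e$ is the only row. The $D$ *columns* consist of one piece of each $f_j$, initially $f_j$ itself.

A point is an endpoint of at most two rows. It is also an endpoint of at most two columns, because a triangle containing $e$ belongs to at most two tetrahedra of the original fan.

Call a pair consisting of a row and a column *intact* if its convex hull is a tetrahedron. Let $\mu$ be the proportion of pairs which are intact, so that initially $\mu=1$.

In each free step the opponent bisects a row with the greatest number of intact pairs, and both pieces become rows. This does not decrease $\mu$. After the free step of round $n+i$ there are $i+1$ rows.

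If a controlling step bisects a row or a column, we replace it by one of its pieces, and intact pairs remain intact. Any other edge of an intact tetrahedron joins an endpoint of its row to an endpoint of its column. Bisecting such an edge spoils at most four pairs. The total decrease of $\mu$ in rounds $n+1,\dots,2n$ is thus at most

$$
\sum_{i=1}^n\frac{4g_{n+i}}{(i+1)D}\le\frac{16}{n}\cdot\frac{2n}{50\log(2n)}\cdot\ln(2n)=\frac{32\ln2}{50}<\frac12 .
$$

Hence some column ends in at least $(n+1)/2$ intact pairs. These form a fan whose common edge is that column. The column lies in some $f_j$ and the rows lie in $e$, so the gap is at least $\gamma$. $\square$

## 3 A Convergent Controlling Scheme

The logarithm in Theorem 2.1 came from a harmonic sum, and might look like a loss in the proof. We now show that it cannot be removed.

**Theorem 3.1.** *For any $p$, if $g_k\ge300\,k/\log k$ for all large $k$, then some controlling scheme, using only midpoints, guarantees exhaustivity.*

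We first reduce the theorem to a game on bipartite graphs, and then give a strategy for that game.

### 3.1 From partitions to graphs

Let $\varphi$ be a coordinate function on $\mathbb R^d$. The *$\varphi$-width* of a partition is the largest value of $\varphi(\mathbf x)-\varphi(\mathbf y)$ with $\mathbf x,\mathbf y$ in a common subsimplex. With a *slab* $[a,b]$ we associate the half-spaces

$$
L=\{\mathbf x\mid\varphi(\mathbf x)<a\},\qquad R=\{\mathbf x\mid\varphi(\mathbf x)>b\}.
$$

A face is *crossing* if it meets both $L$ and $R$, or equivalently if it has a vertex in each. The slab is *clear* if there are no crossing edges. A clear slab stays clear under further bisections.

**Lemma 3.2.** *Fix $\sigma\in(0,1)$. Suppose that, starting in any round from any partition of $\varphi$-width at most $\omega$, we can clear any given slab of length $\sigma\omega$ in finitely many rounds, whatever the opponent does. If this holds for all $\varphi$ and all $\omega>0$, then some controlling scheme guarantees exhaustivity.*

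*Proof.* Clear in turn the slabs $[a,a+\sigma\omega]$ for which $a$ is an integer multiple of $\frac12(1-\sigma)\omega$. All but finitely many are clear from the start.

Afterwards, take any subsimplex, and let $a$ be the least such multiple exceeding the minimum of $\varphi$ on it. The subsimplex meets $L$, so $\varphi\le a+\sigma\omega$ on it. The $\varphi$-width is therefore at most $\frac12(1+\sigma)\omega$. We repeat this procedure, cycling through the coordinates. $\square$

The *copying game* starts from any finite bipartite graph. In each round the opponent adds a vertex $w$ to one of the two parts. Its neighbourhood $S$ must either be empty or be contained in the neighbourhood of an existing vertex $u$ of the same part, called its *parent*. We may then delete at most $b_t$ edges. Here the rounds are numbered so that the graph has $t$ vertices at the end of round $t$.

**Lemma 3.3.** *If $b_t\ge295\,t/\log t$ for all large $t$, then we can remove all edges in the copying game within finitely many rounds.*

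*Proof of Theorem 3.1, assuming Lemma 3.3.* We use Lemma 3.2 with $\sigma=\frac12$. The values of $\varphi$ at the ends of a crossing edge differ by at most $\omega$, so its midpoint lies in neither $L$ nor $R$. Bisecting there removes one crossing edge and creates none.

We play the copying game, starting from the graph of crossing edges on the vertices in $L\cup R$. We shall ensure that the graph in the game always contains all crossing edges.

Suppose that a free bisection creates $\mathbf w\in L$. One endpoint $\mathbf u$ of the bisected edge lies in $L$. Every neighbour of $\mathbf w$ in $R$ shared a subsimplex with $\mathbf u$ before the step, and so was adjacent to $\mathbf u$. Adding $\mathbf w$ with its crossing edges is thus a legal move in the game. The case $\mathbf w\in R$ is symmetric. If $\mathbf w\notin L\cup R$, we add an isolated vertex.

For each edge deleted by the strategy of Lemma 3.3, we bisect that edge if it is still present in the partition. Spare controlling steps are spent on arbitrary crossing edges, as long as there are any.

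Round $k$ of Algorithm 1 is round $t$ of the game, where $t-k$ is constant. Hence $g_k\ge295\,t/\log t$ for all large $t$, and the slab is eventually clear. $\square$

### 3.2 A strategy for the copying game

For an integer $s\ge1$, let $\Phi_s(G)$ be the number of pairs $(A,B)$ such that

- $A$ is a subset of the first part of $G$, and $B$ is a subset of the second;
- every vertex of $A$ is adjacent to every vertex of $B$;
- $s\le|A|\le2s$ and $s\le|B|\le2s$.

Deleting edges never increases $\Phi_s$. If $G$ has $t$ vertices, then $\Phi_s(G)\le t^{4s}$.

We use $\Phi_s$ as a potential, in the spirit of Erdős and Selfridge [4]. The next lemma shows that a few deletions per round make it grow slowly.

**Lemma 3.4.** *Suppose that in round $t$ the opponent adds to $G$ a vertex $w$ with parent $u$ and neighbourhood $S\ne\emptyset$. There is a set $X\subseteq S$ with $|X|\le\lceil2|S|/s\rceil$ such that deleting all edges between $X$ and $\{u,w\}$ gives a graph $G'$ with*

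$$
\Phi_s(G')\le\Phi_s(G)+t^{3s-1}.
$$

*Proof.* We may assume that $w$ is in the first part. Choose $X$ uniformly at random among the subsets of $S$ of size $\min\{|S|,\lceil2|S|/s\rceil\}$. A fixed $B\subseteq S$ with $|B|\ge s$ is disjoint from $X$ with probability at most $(1-|X|/|S|)^s\le \mathrm e^{-2}<\frac13$.

Let $\mathcal F$ consist of the pairs $(A,B)$ counted by $\Phi_s(G)$ for which $u\in A$ and $B\subseteq S$. Each pair counted by $\Phi_s(G')$ is of one of the following kinds:

1. a pair counted by $\Phi_s(G)$ which is not in $\mathcal F$;
2. one of $(A,B)$, $((A\setminus\{u\})\cup\{w\},B)$ and $(A\cup\{w\},B)$, where $(A,B)\in\mathcal F$ and $B\cap X=\emptyset$;
3. a pair $(A,B)$ with $|A|=s$ and $u,w\in A$.

There are at most $\Phi_s(G)-|\mathcal F|$ pairs of the first kind, and at most $t^{s-1}t^{2s}$ of the third. The expected number of the second kind is at most $|\mathcal F|$, so a suitable $X$ exists. $\square$

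Conversely, many vertices of high degree force $\Phi_s$ to be large. This is the counting argument of Kővári, Sós and Turán [9], which we give in the form that we need.

**Lemma 3.5.** *Let $G$ have $t$ vertices, and let one part contain at least $M$ vertices of degree at least $\beta t$. Put $r=2s$ and $x=M(\beta/2)^r$. If $\beta t\ge2r$ and $x\ge r$, then $\Phi_s(G)\ge(tx/r^2)^r$.*

*Proof.* Add isolated vertices to the other part until it has $t$ vertices. A neighbourhood of size at least $\beta t$ contains at least a fraction $((\beta t-r)/t)^r\ge(\beta/2)^r$ of the $r$-subsets of that part. These subsets therefore have, on average, at least $x$ common neighbours.

The function equal to $\binom zr$ for $z\ge r-1$, and to zero otherwise, is convex and nondecreasing. Consequently

$$
\Phi_s(G)\ge\binom tr\binom xr\ge\Big(\frac tr\Big)^r\Big(\frac xr\Big)^r.\qquad\square
$$

Together these lemmas leave so few vertices of high degree that we can afford to stop their degrees from growing. A lower bound on the cost of the opponent's progress is not needed: once the degrees are a smaller fraction of $t$, Lemma 3.4 becomes affordable for a smaller $s$, and we repeat the argument.

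*Proof of Lemma 3.3.* Let $m=2^J$ be a large power of two. Put $T_0=2^{20m}$, and for $0\le j<J$ define

$$
s_j=2^{-j}m,\qquad U_j=4m^2\,2^{(j+2)s_j}\,T_j,\qquad T_{j+1}=2U_j .
$$

Since $\sum_{j\ge0}(j+2)2^{-j}=6$, for large $m$ we have

$$
2T_J\le2(8m^2)^J2^{6m}T_0\le T_0^{4/3}. \tag{1}
$$

We delete nothing up to the end of round $T_0$, and we shall finish by round $2T_J$. In the rounds between, $\log t\le80m/3$ by (1), so that $b_t\ge11t/m$.

For $T_j\le t\le T_{j+1}$, define the *cap* $c_t=2^{-j}\min\{t,U_j\}$. These definitions agree at common endpoints, and $c_t$ is nondecreasing. We shall keep every degree at most $c_t$ at the end of round $t$. This holds trivially for $t=T_0$.

In a round with $T_j<t\le T_{j+1}$ we take two steps.

*Step 1.* If $S\neq\emptyset$, then for each $i=0,\dots,j$ we choose a set $X_i$ by Lemma 3.4 with $s=s_i$. We delete all edges between $\bigcup_iX_i$ and $\{u,w\}$.

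Since $|S|\le c_{t-1}\le2^{-j}t$, the number of deletions is at most

$$
2\sum_{i=0}^j\Big(\frac{2\cdot2^{-j}t}{s_i}+1\Big)\le\frac{8t}m+2J\le\frac{9t}m .
$$

The bound of Lemma 3.4 for $s_i$ has now applied in every round after $T_i$, trivially so when $S=\emptyset$. By (1), the current graph therefore satisfies

$$
\Phi_{s_i}\le T_i^{4s_i}+t^{3s_i}\le2T_i^{4s_i}\qquad(0\le i\le j). \tag{2}
$$

*Step 2.* While some vertex has degree greater than $c_t$, we delete an edge at that vertex.

The new vertex has degree at most $c_{t-1}$, and the other degrees have risen by at most one. Each vertex thus needs at most one deletion. To count the vertices concerned, we use the following claim.

*Claim. If $i\le j$ and $t\ge U_i$, then after Step 1 each part has fewer than $t/m$ vertices of degree at least $2^{-i-1}t$.*

Suppose not, and apply Lemma 3.5 with $s=s_i$, $M=t/m$ and $\beta=2^{-i-1}$. Its hypotheses hold because $r\le2m$, while $\beta t\ge2^{20m}/m$ and

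$$
x=\frac tm\,2^{-2(i+2)s_i}\ge\frac{2^{16m}}m .
$$

We obtain

$$
\Phi_{s_i}\ge\left(\frac{t}{2s_i\sqrt m\;2^{(i+2)s_i}}\right)^{4s_i}\ge(2T_i)^{4s_i},
$$

which contradicts (2) and proves the claim.

If $t\ge U_j$, then $c_t\ge2^{-j-1}t$, and we use the claim with $i=j$. If $t<U_j$ and $j\ge1$, then $c_t=2^{-j}t$, and we use it with $i=j-1$. If $t<U_0$, then $c_t=t$ and no degree exceeds the cap. In every case Step 2 needs fewer than $2t/m$ deletions, so the two steps together stay within the budget.

At the end of round $T_J$ all degrees are at most $T_J/m$, and there are at most $T_J^2/m$ edges. In each further round we delete all edges at the new vertex, together with $T_J/m$ others, or all that remain. No degree increases from one round to the next, so this takes at most $2T_J/m$ deletions per round. By round $2T_J$ no edges are left. $\square$

## 4 Reconsidering the longest edge rule

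The scheme of Section 3 reacts to what the opponent has just done, whereas a longest edge rule looks only at lengths. The latter turns out to need more controlling steps, by a factor of order $\log k$.

**Theorem 4.1.**

1. *For any $p$, if $g_k\ge k$ for all large $k$, then every longest edge rule guarantees exhaustivity.*
2. *If $p\ge4$ and $g_k\le k/100$ for all large $k$, then no longest edge rule guarantees exhaustivity, even if all free bisections are at midpoints.*

Put $\rho=\sqrt{1-\lambda(1-\lambda)}<1$. By [3, Corollary 3.7], bisecting a longest edge of a partition $\mathcal P$ creates only edges of length at most $\rho\,\delta(\mathcal P)$. For the first part of the theorem we combine this with an edge count like that in [3, Lemma 3.9].

*Proof of Theorem 4.1(1).* Suppose that at the end of some round the partition has $V$ vertices and diameter $\ell$. Call an edge *long* if its length exceeds $\rho\ell$. It suffices to show that eventually there are no long edges. If this is false, then all later controlling steps bisect long edges, and these edges are distinct.

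Let $\mathbf w$ be created by one of these steps. At that moment, every subsimplex containing $\mathbf w$ lies within distance $\rho\ell$ of $\mathbf w$. As the partitions are nested, this remains true, and $\mathbf w$ is never an endpoint of a long edge. Up to round $k$, the endpoints of long edges therefore belong to a set of at most $V+k$ vertices.

Divide $\Delta$ into finitely many sets, say $M$, of diameter at most $\rho\ell$. A long edge joins two different sets, so at most $\frac12(1-\frac1M)(V+k)^2$ long edges occur up to round $k$. The number of controlling steps in question is at least $\frac12k^2-O(1)$, a contradiction for large $k$. $\square$

For the second part, the opponent first makes a face which is too small for the rule to touch for some time.

**Lemma 4.2.** *Let $g_k=O(k)$, and let $r\in\{2,3\}$ with $r<p$. For all large $n$, the opponent can use midpoint bisections to obtain, at the end of round $n$, an $r$-dimensional face whose diameter is less than that of every partition up to the end of round $2n$.*

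*Proof.* We follow a face $[\mathbf a,\mathbf b_1,\dots,\mathbf b_r]$. When one of its edges is bisected, we keep the child in which the new vertex replaces an endpoint farthest from $\mathbf a$. No distance $\|\mathbf b_i-\mathbf a\|$ ever increases. The opponent always halves the largest of these distances, so after $n$ rounds the face has diameter at most $2^{1-\lfloor n/r\rfloor}\delta(\{\Delta\})$.

The first $2n$ rounds cut a longest edge of $\Delta$ into $O(n^2)$ pieces. The diameter of the partition is therefore at least a constant multiple of $n^{-2}$ throughout these rounds. $\square$

*Proof of Theorem 4.1(2).* Consider a three-dimensional face $e*f$ at the end of round $n$. Call an edge joining a point of $e$ to a point of $f$ a *rung*. Let $\tau$ be the greatest length of the four rungs of $e*f$. By convexity, later rungs also have length at most $\tau$.

We call $e*f$ *safe* if an edge longer than $\tau$ will be present at every controlling step of rounds $n+1,\dots,2n$, provided that the opponent bisects only pieces of $e$ and $f$ in those rounds. Lemma 4.2 gives a safe face for some large $n$ divisible by four. We show how to obtain from it a safe face $e'*f'$ at the end of round $2n$, with $e'\subseteq e$ and $f'\subseteq f$. By induction, the diameter then never falls below $\operatorname{dist}(e,f)>0$.

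The opponent spends $n/2$ free steps on pieces of $e$, and $n/2$ on pieces of $f$. No rung is bisected, so afterwards each piece of $e$ spans a face with each piece of $f$.

Put $h=n/4$, and choose $h$ pairwise disjoint pieces of each of the two edges. They span $h^2$ faces, no two of which share a rung. Among these, let $e'*f'$ be one whose longest rung is as short as possible, say of length $\tau'$.

Each of the $h^2$ faces has a rung of length at least $\tau'$. A sphere meets a line in at most two points, so at most $4h$ of these rungs have length exactly $\tau'$. There are thus at least $n^2/16-n$ rungs longer than $\tau'$, and none of them lies in $e'$ or $f'$. Each controlling step removes at most one of them, and for large $n$,

$$
\sum_{k=2n+1}^{4n}g_k\le\frac{6n^2+n}{100}<\frac{n^2}{16}-n .
$$

Hence $e'*f'$ is safe. $\square$

**Remark 4.3.** Our lower bounds depend on a free bisection splitting all subsimplices around its edge. If it splits only one, as in [3, Algorithm 1], then a longest edge rule with $g_k=2^{p+1}$ guarantees exhaustivity. Indeed, define long edges as above, and give a subsimplex weight $2^\nu-1$, where $\nu$ is the number of its vertices lying on its long edges. A free step raises the total weight by less than $2^{p+1}$, while each controlling step lowers it by at least one until it is zero.

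## 5 The importance of the dimension

For $p=3$ an edge belongs to at most two subsimplices, so the large fans of Section 2 do not exist. In this case strict alternation is enough, although the choice of scheme again matters.

**Theorem 5.1.** *Let $p=3$ and $g_k=1$ for all $k$.*

1. *Some controlling scheme guarantees exhaustivity.*
2. *No longest edge rule guarantees exhaustivity.*

*Proof of (1).* Put $\varepsilon=\lambda^4$, and use Lemma 3.2 with $\sigma=1-\varepsilon$. After rescaling and shifting $\varphi$, we may assume that the $\varphi$-width is at most one, $L=\{\varphi<\varepsilon\}$ and $R=\{\varphi>1\}$. On every crossing triangle we then have $0<\varphi<1+\varepsilon$.

For a point $\mathbf x$ of a crossing triangle, put

$$
H(\mathbf x)=\min\{\varphi(\mathbf x),\,1+\varepsilon-\varphi(\mathbf x)\}.
$$

Its *level*, $\operatorname{lev}\mathbf x$, is the number of $j\in\{1,2,3,4\}$ with $H(\mathbf x)<\lambda^j$. The level is four exactly on $L\cup R$. A point of level at least three is either *low*, with $\varphi<\lambda^3$, or *high*, with $\varphi>1+\varepsilon-\lambda^3$.

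Suppose that an edge $[\mathbf x,\mathbf y]$ of a crossing triangle is bisected at $\mathbf w$. As $H$ is positive and concave, $H(\mathbf w)\ge\lambda\max\{H(\mathbf x),H(\mathbf y)\}$, and so

$$
\operatorname{lev}\mathbf w\le1+\min\{\operatorname{lev}\mathbf x,\operatorname{lev}\mathbf y\}. \tag{3}
$$

If one endpoint is low and the other high, then $H(\mathbf w)\ge\lambda(1-\lambda^3)\ge\lambda^2$, and so

$$
\operatorname{lev}\mathbf w\le1. \tag{4}
$$

The midpoint of a crossing edge has level zero.

The level of a crossing triangle is the least level of its vertices. If this is at least three, then exactly one edge has both ends low or both ends high. We call this edge the *base*, and call the triangle *lone* if no other crossing triangle contains its base. Give each lone triangle weight one, and each other crossing triangle a weight equal to its level. Define

$$
\Psi=3\cdot(\text{number of crossing edges})+(\text{total weight of the crossing triangles}).
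$$

Children of noncrossing triangles are noncrossing. A triangle which is not split therefore never gains weight.

Our scheme bisects a crossing edge at its midpoint, choosing one created by the preceding free step whenever possible. This removes a crossing edge, and all new crossing triangles have level zero, so $\Psi$ falls by at least three. Since $\Psi$ is a nonnegative integer, it suffices to show that every round either clears the slab or lowers $\Psi$.

Let the free step bisect $[\mathbf x,\mathbf y]$ at $\mathbf w$. If this edge is in no crossing triangle, then the step does not raise $\Psi$. Otherwise there are two cases.

*Case 1: $\mathbf w\notin L\cup R$.* No crossing edge is created. A crossing triangle $[\mathbf x,\mathbf y,\mathbf z]$ has at most one crossing child, since otherwise $\mathbf x$, $\mathbf y$ and hence $\mathbf w$ would all lie in $L$ or all in $R$. If there is a crossing child, then $\mathbf z$ has level four. By (3), the level of the child then exceeds that of its parent by at most one.

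The same bound holds for the weights. This is immediate unless the parent is lone. If the base of a lone parent is bisected, then the child is lone. If another edge is bisected, then the child has level at most one by (4).

At most two triangles are split, so the free step raises $\Psi$ by at most two. Unless the slab is already clear, the controlling step then lowers it by at least three.

*Case 2: $\mathbf w\in L\cup R$.* By symmetry let $\mathbf w\in L$. By (3) and (4), both $\mathbf x$ and $\mathbf y$ are low. Every crossing triangle $[\mathbf x,\mathbf y,\mathbf z]$ thus has $\mathbf z\in R$, has base $[\mathbf x,\mathbf y]$, and yields one new crossing edge $[\mathbf w,\mathbf z]$. We bisect one such edge, at a point $\mathbf m$. The four resulting triangles inside $[\mathbf x,\mathbf y,\mathbf z]$ all contain $\mathbf m$, and contribute no weight.

If $[\mathbf x,\mathbf y,\mathbf z]$ was lone, then the round removes its weight of one and leaves the number of crossing edges unchanged.

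Otherwise there was a second crossing triangle $[\mathbf x,\mathbf y,\mathbf z']$, and the two had total weight at least six. The round adds one crossing edge. The two children of $[\mathbf x,\mathbf y,\mathbf z']$ are lone, because the triangles across their bases are $[\mathbf x,\mathbf w,\mathbf m]$ and $[\mathbf w,\mathbf y,\mathbf m]$, which have no vertex in $R$. The change in $\Psi$ is thus at most $3+2-6=-1$. $\square$

*Proof of (2).* Take a triangle $[\mathbf a,\mathbf u,\mathbf v]$ given by Lemma 4.2, with $n\ge2$. From round $n+1$ onwards, the opponent bisects the edge opposite $\mathbf a$ in the current triangle. Whenever that edge is bisected, by either kind of step, we *discard* a longer one of the two edges at $\mathbf a$, and pass to the child containing the other.

The lengths of successively discarded edges are nonincreasing, and none is less than the length of a current edge at $\mathbf a$. No three segments from $\mathbf a$ to $[\mathbf u,\mathbf v]$ have equal length. Hence, while at least two discarded edges are present, one of them is strictly longer than both current edges at $\mathbf a$, and a longest edge rule cannot bisect either of the latter.

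Up to the end of round $2n$, no controlling step bisects an edge inside $[\mathbf a,\mathbf u,\mathbf v]$, so $n$ discarded edges accumulate. Each later round adds at least one and removes at most one. The process therefore continues forever, and the diameter is always at least $\operatorname{dist}(\mathbf a,[\mathbf u,\mathbf v])>0$. $\square$

We can now say exactly which periods are admissible in Dickinson's algorithm.

**Corollary 5.2.** *Suppose that every $q$th bisection is controlling, that the others are free, and that each bisection splits all subsimplices containing its edge. A controlling scheme guaranteeing exhaustivity exists if and only if either $q=1$, or $q=2$ and $p=3$.*

*Proof.* For $q=1$, longest edge bisection is exhaustive [3, Theorem 3.3]. Theorem 5.1 covers $q=2$ with $p=3$, and Theorem 2.1 covers $q\ge2$ with $p\ge4$.

For $p=3$ and $q\ge3$, the argument of [3, Example 2.1] applies. Take a triangle joining a fixed vertex of $\Delta$ to a piece of the opposite edge. The opponent's $q-1$ steps turn it into $q$ such triangles, of which a controlling step destroys at most two. $\square$

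## 6 Conclusion

For face-to-face bisection, restrictions on which edges a heuristic may choose can be replaced by a restriction on how often it is used. From dimension three onwards, the number of controlling bisections needed after the $k$th free one has order $k/\log k$ for the best scheme, and order $k$ for the longest edge rule. For triangles, one well chosen controlling bisection is enough.

We have not determined the best constants in the two thresholds. We have also counted only bisections, and not the work needed to select them. It would be interesting to know whether a computationally cheap scheme attains the order $k/\log k$.
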